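# Rare-Event Simulation in Time Polynomial in the Dimension for Exponential Integrals of Matérn-Type Gaussian Fields: Cubes, Small Convex Bodies, and High Levels

Claude

*Autonomous unpublished manuscript*

Let $f$ be a centered homogeneous Gaussian field with variance $\sigma^2$ on a convex body $T\subset\mathbb R^d$, and let $\mu$ be concave with $\int_Te^\mu=1$. We estimate $P(\int_Te^{f(t)+\mu(t)}dt>e^b)$ with relative error $\eta$ at a cost that is jointly polynomial in $d$, $b$, $1/\eta$, and a size parameter $R$ of $(T,\mu)$. All Matérn and powered exponential covariances are allowed; for those of local index at most one, $T$ and $\mu$ must be symmetric. The result holds for every $b\ge0$ if $T$ has small diameter, for $b$ above a constant multiple of $d\log R+\operatorname{osc}\mu$ on a general body, and for every $b\ge\sigma^2/2+1$ on the unit cube with $\mu=0$. In the last two cases $\eta$ must exceed a floor that is stretched-exponentially small in $d+b$. By contrast, at a fixed level on the cube, Monte Carlo and quasi-Monte Carlo discretizations need $d^{(1/2-o(1))d}$ nodes.

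## 1. INTRODUCTION

This paper concerns the role of the dimension in rare-event simulation for Gaussian random fields. Let $f$ be a continuous, centered, homogeneous Gaussian field on $\mathbb R^d$, and write

$$C(t)=\operatorname{Cov}(f(s),f(s+t)),\qquad \sigma^2=C(0),\qquad \gamma(t)=\sigma^2-C(t).$$

Given a compact set $T\subset\mathbb R^d$ and a function $\mu$, let $\nu(dt)=1_T(t)e^{\mu(t)}dt$ and

$$\mathcal I(A)=\int_Ae^{f(t)}\nu(dt),\qquad w(b)=P(\mathcal I(T)>e^b).\tag{1}$$

We ask whether $w(b)$ can be computed with small relative error in time polynomial in both $b$ and $d$.

### 1.1. Motivations

In the latent space model of [Liu and Xu 2014a], $\mathcal I(T)$ is the limiting unit value of a large portfolio of lognormal assets, and $d$ is the number of latent characteristics of an asset. The same integral is the total intensity of a log-Gaussian Cox process on a space of $d$ covariates. Neither model requires $d$ to be small.

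Two scalings are natural when $d$ is large. If all the assets are strongly correlated, the diameter of $T$ is smaller than the correlation length. If the covariance is fixed and $T$ is the unit cube, most pairs of points are nearly independent. We treat both.

### 1.2. Literature and contribution

For the supremum of a Gaussian field in fixed dimension, [Adler et al. 2012] gives polynomial-time algorithms and [Li and Liu 2015] gives constant-time ones. Finite lognormal sums are treated in [Asmussen et al. 2011]. For three times differentiable homogeneous fields, [Liu 2012] finds the asymptotics of $w(b)$, and [Liu and Xu 2014b] computes it in time polynomial in $b$, again with $d$ fixed.

Our starting point is [Liu and Xu 2014a], which covers general Hölder continuous fields. Its estimator tilts $f$ at one random location. The relative second moment is bounded by $\exp\{O(b\log b)\}$, and the lattice has $b^{\Theta(d)}$ points. Remark 2.5 of that paper singles out the exponential dependence on $d$ and suggests Monte Carlo or quasi-Monte Carlo nodes as a remedy.

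We show that this remedy fails on the cube (Theorem 2.4), but that the dependence can be removed by other means (Theorem 2.3). Our algorithm is polynomial in $d$ and $b$ together, for isotropic fields with concave mean on convex bodies, under the conditions and in the three regimes of Section 2.1. It also samples the field conditionally on the rare event. We know of no earlier algorithm for (1) whose cost is polynomial in $d$, even for smooth fields.

The method tilts $f$ at $k$ interacting locations. Three facts make it work.

- The cloud of locations has no first-order phase transition as $k$ varies. Hence, for some $k$, the tilted field lands near the required level with probability at least inverse polynomial.
- For rough fields the law of the cloud need not be log-concave. It is nevertheless, up to a small error, a log-concave mixture of log-concave laws, and so it can be sampled.
- For rough fields the potential generated by the cloud is, up to a bounded error, the minimum of polynomially many convex functions. This allows us to integrate the tilted field without a lattice.

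Several ingredients are borrowed. The representation of moments by interacting locations is classical [Kahane 1985], and shifts generated by point configurations are used for lower tails in [Komorowski and Wiśniewolski 2026]. Weighting a cluster by its inverse mass follows [Aldous 1989; Adler et al. 2012]. Gaussian mixture representations of pair interactions appear in [Biskup and Spohn 2011; Brydges and Spencer 2012]. The idea of combining such mixtures with the (B)-theorem of [Cordero-Erausquin et al. 2004] and Prékopa's theorem is due to [Eskenazis et al. 2018]. Enumeration over a few nonconvex directions is used for Ising models in [Koehler et al. 2022].

Section 2 describes the algorithm and states the theorems. Section 3 checks the conditions for standard covariances. The theorems are proved in Section 4 and the lemmas in Section 5.

## 2. MAIN RESULTS

### 2.1. Preliminaries and technical conditions

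We seek an estimator $Z$ such that

$$P(|Z/w(b)-1|>\eta)<\delta.\tag{2}$$

Cost is counted in real arithmetic. One unit is charged for an elementary function, a uniform or normal variate, a value of $\mu$, or a membership test for $T$. One unit is also charged for a value of the fixed one-variable functions determined by the covariance: the profile of $C$, and $\psi,\psi',\ell$ of Section 5. Diagonalizing an $n\times n$ matrix costs $O(n^3)$.

Let $B(x,u)$ denote the closed Euclidean ball. We assume the following.

**A1** $C(t)=\int_{\mathbb R}\exp(-e^s|t|^2)F(ds)$ for a finite nonzero measure $F$ that does not depend on $d$. Moreover, $\gamma(t)=O(|t|^{2\beta})$ for some $\beta>0$.

**A2** $T$ is convex and $B(0,1/R)\subset T\subset B(0,R)$ for a given $R\ge2$. The function $\mu$ is concave and $R$-Lipschitz on $T$, and $\nu(T)=1$.

**A3** One of the following holds.

(i) For some $p>1$, the function $\gamma^{1/p}$ is convex near the origin.

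(ii) $T=-T$ and $\mu$ is even. The measure $F$ has a bounded density $\kappa$, continuously differentiable for large $s$, with $-\kappa'(s)\asymp e^{-as}$ as $s\to\infty$ for some $a\in(0,1/2]$.

Up to an additive constant, every continuous isotropic covariance that is valid in all dimensions has the form in A1 [Schoenberg 1938]. The normalization $\nu(T)=1$ only shifts $b$. For the standard models with $\gamma(t)\approx|t|^\alpha$, A3(i) covers $\alpha>1$ and A3(ii) covers $\alpha=2a\le1$.

Throughout, $K$ and $c$ are positive constants that may change from line to line and **depend only on the covariance**. We fix $r\in(0,1]$, also depending only on the covariance, such that on $B(0,2r)$:

- $C\ge\sigma^2/2$;
- $\gamma^{1/p}$ is convex under A3(i), and the function $V$ in (14) is convex under A3(ii).

For $x\in T$ put $T_x=T\cap B(x,r)$, and let

$$H=d\log R+\max_T\mu-\min_T\mu.$$

Shrinking $T$ toward $x\in T$ by the factor $u/(2R)$ shows that

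$$\nu(B(x,u))\ge(u/2)^de^{-H}\quad(0<u\le1),\qquad\text{and hence}\qquad \nu(T_x)\ge e^{-KH}.\tag{3}$$

We consider three regimes, each with a working level $y$ and an accuracy floor $\Delta$. The constants $K_0,d_0,c_0$ depend only on the covariance and are chosen in the proof of Theorem 2.2.

**(a) Small bodies.** Here $\operatorname{diam}T\le r$ and $b\ge0$. Put $y=b$ and $\Delta=0$.

**(b) High levels.** Here $b\ge K_0H$. Put $y=b$ and $\Delta=e^{-c_0b}$.

**(c) The cube.** Here $T=[-\frac12,\frac12]^d$, $\mu=0$, and $R=\sqrt d$, so that $H=\frac d2\log d$. We require $d\ge d_0$ and $\sigma^2/2+1\le b\le K_0H$. We also require, for some $\varsigma>0$, that $C(t)\le\exp(-|t|^\varsigma)$ for large $|t|$. Put $y=\log(e^b-e^{\sigma^2/2})$ and $\Delta=\exp(-d^{c_0})$.

In each regime $\max(0,b-1)\le y\le b$. We write $N=d+R+y$.

### 2.2. The change of measure and rare-event simulation

The random variable

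$$X(y)=\int_T\frac{1\{\mathcal I(T_x)>e^y\}}{\mathcal I(T_x)}\,\mathcal I(dx)\tag{4}$$

is a weighted count of the clusters whose mass exceeds $e^y$. We estimate $v(y)=EX(y)$ and then show that it is close to $w(b)$. In regime (a) we have $T_x=T$, so $X(y)$ is exactly the indicator of the rare event.

For an integer $k\ge1$, let $\Omega_k$ be the convex set of all $\mathbf t=(t_1,\dots,t_k)\in T^k$ with $|t_j-t_1|\le r$ for every $j$. Define the probability measure

$$\pi_k(d\mathbf t)=\frac{1_{\Omega_k}(\mathbf t)}{M_k}\exp\Big\{\frac12\sum_{i,j=1}^kC(t_i-t_j)\Big\}\prod_{j=1}^k\nu(dt_j),\tag{5}$$

where $M_k$ is the normalizing constant. The measure $Q_k$ is generated in three steps.

1. Draw $\mathbf t$ from $\pi_k$.
2. Independently, draw a centered Gaussian field $g$ with covariance $C$.
3. Set $f=g+h$, where $h(t)=\sum_{j=1}^kC(t-t_j)$.

Apply the Cameron–Martin formula for fixed $\mathbf t$ and integrate over $\Omega_k$. For every functional $\Theta\ge0$ this gives

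$$M_kE^{Q_k}\Theta(t_1,f)=E\int_T\mathcal I(T_x)^{k-1}\Theta(x,f)\,\mathcal I(dx).\tag{6}$$

Let $\rho_{\mathbf t}$ be the probability measure proportional to $e^h\nu$ on $T_{t_1}$. Under $Q_k$,

$$Y:=\log\mathcal I(T_{t_1})=S_k+\xi,\qquad S_k=\log\int_{T_{t_1}}e^hd\nu,\qquad \xi=\log\int e^gd\rho_{\mathbf t}.\tag{7}$$

By (6), $L=M_ke^{-kY}1\{Y>y\}$ is unbiased for $v(y)$. Equivalently,

$$v(y)=M_ke^{-ky}E^{Q_k}\chi(Y-y),\qquad \chi(u)=e^{-ku}1\{u>0\}.\tag{8}$$

### 2.3. The algorithm and efficiency results

Let $k^*=\lceil K(1+y+H)\rceil$ with $K$ sufficiently large. Since $H\le 2N^2$, the number $k^*$ is polynomial in $N$. The first theorem bounds the variance.

**THEOREM 2.1.** *Assume A1–A3 and $y\ge0$. Suppose that*

$$\operatorname{diam}T\le r\qquad\text{or}\qquad y-\log\sup_{x\in T}\nu(T_x)\ge H/2.\tag{9}$$

*Then some $k\le k^*$ satisfies $M_ke^{-ky}\le N^Kv(y)$. For this $k$ we have $E^{Q_k}L^2\le N^Kv(y)^2$.*

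In regime (a), $M_k=E\,\mathcal I(T)^k$. The theorem then says that the best Markov bound on $w(b)$ from integer moments is sharp up to the factor $(d+R+b)^K$. The next theorem bounds the bias.

**THEOREM 2.2.** *Assume A1–A3. In each of the regimes (a)–(c), condition (9) holds and*

$$E\big|X(y)-1\{\mathcal I(T)>e^b\}\big|\le\tfrac14\Delta\,w(b).$$

The algorithm first computes estimates $\hat M_1,\dots,\hat M_{k^*}$ and selects the $k$ that minimizes $\hat M_ke^{-ky}$. Each replicate is then produced as follows.

*Step 1.* Sample $\mathbf t$ from $\pi_k$ and compute an estimate $\hat S$ of $S_k$.

*Step 2.* Sample $s_1,\dots,s_n$ independently from $\rho_{\mathbf t}$, and generate $g$ at these points only.

*Step 3.* Put $\hat Y=\hat S+\log\big(n^{-1}\sum_ie^{g(s_i)}\big)$ and output $\hat M_ke^{-k\hat Y}1\{\hat Y>y\}$.

The sampling and integration subroutines are supplied by Lemma 4.5.

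**THEOREM 2.3.** *Assume A1–A3 and one of the regimes (a)–(c). For all $\eta\in(\Delta,1)$ and $\delta\in(0,1)$, a median of averages of these replicates satisfies (2) at total cost at most*

$$\Big(\frac{d+R+b}{\eta}\Big)^K\log\frac2\delta.$$

*Moreover, given $x_1,\dots,x_m\in T$, the law of $(f(x_1),\dots,f(x_m))$ conditional on $\mathcal I(T)>e^b$ can be sampled within total variation distance $\eta$ at cost at most $((d+R+b+m)/\eta)^K$.*

Consider the unit cube with $\mu=0$, $R=\max(2,\sqrt d)$, and a covariance decaying as in (c). Among the pairs $(d,b)$ with $b\ge\sigma^2/2+1$, regimes (b) and (c) omit only a bounded set. On that set the lattice method of [Liu and Xu 2014a] has cost polynomial in $1/\eta$. Thus, at any fixed accuracy, the cost is polynomial in $d$ and $b$ for all $d\ge1$ and $b\ge\sigma^2/2+1$.

The nodes in Step 2 follow the tilted field. The last theorem shows what happens when the nodes do not depend on the field.

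**THEOREM 2.4.** *Assume A1 and regime (c), and fix $\theta\in(0,1/2)$. Let $\mathcal I_M=\sum_{i=1}^M\omega_ie^{f(x_i)}$, where the weights are nonnegative and sum to one. The nodes and weights may be deterministic, or random and independent of $f$. If $M\le d^{(1/2-\theta)d}$, then for all sufficiently large $d$,*

$$P(\mathcal I_M>e^b)\ge\exp\{c\,\theta(d\log d)^2\}\,w(b).$$

*Remark 2.5.* These are complexity results. We have not optimized the exponent $K$, and we make no claim about practical running times. Non-constant variances and non-concave means are not covered. Neither are the levels $b<K_0H$ on large bodies other than the cube.

## 3. EXAMPLES

Suppose that A1 holds and that the radial profile of $\gamma$ is regularly varying at zero with index $\alpha\in(1,2]$. As a function of $|t|^2$, $\gamma$ has monotone first and second derivatives. The monotone density theorem then gives $\gamma\gamma''/(\gamma')^2\to1-1/\alpha$ for the profile. Hence A3(i) holds for every $p\in(1,\alpha)$.

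*Powered exponential covariances.* Let $C(t)=\sigma^2e^{-|t|^\alpha}$ with $0<\alpha\le2$. For $\alpha>1$ the preceding paragraph applies. For $\alpha\le1$ put $a=\alpha/2$. Then $F/\sigma^2$ is the law of the logarithm of a positive $a$-stable variable, and $F$ has the bounded density

$$\kappa(s)=\frac{\sigma^2}{\pi}\sum_{j\ge1}(-1)^{j-1}\frac{\Gamma(ja+1)}{j!}\sin(\pi ja)\,e^{-jas}$$

[Feller 1971, Section XVII.6]. Termwise differentiation gives the condition on $\kappa$ in A3(ii).

*Matérn covariances.* The Matérn covariance with smoothness parameter $a>0$ has the mixing density

$$\kappa(s)=\sigma^2\,\Gamma(a)^{-1}(e^{-s}/4)^a\exp(-e^{-s}/4).$$

If $a\le1/2$, this density is as in A3(ii). If $a>1/2$, then $\gamma$ is regularly varying with index $\min(2a,2)$, so A3(i) holds.

Both families decay as required in regime (c). In particular, the homogeneous examples of [Liu and Xu 2014a], simulated there for $d=1,2$, are covered in every dimension.

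## 4. PROOF OF THE THEOREMS

Each lemma is stated where it is first needed and proved in Section 5. We write $E_k$ for expectation under $\pi_k$.

**PROOF OF THEOREM 2.1.**

*The main idea.* We increase $k$ until the median of $S_k$ passes $y$. Two things could go wrong: the laws for consecutive $k$ might hardly overlap, or the law of $S_k$ might have a gap around $y$. The first two lemmas exclude these possibilities. The third shows that the Gaussian term $\xi$ fills in the remaining distance.

**LEMMA 4.1.** *Let $k\le k^*$, and suppose that $\operatorname{diam}T\le r$ or $k\ge H/(4\sigma^2)$. Then $E_ke^{2S_k}\le N^K(E_ke^{S_k})^2$.*

**LEMMA 4.2.** *For $k\le k^*$ and every real $u$,*

$$\pi_k(|S_k-u|\le1)\ge N^{-K}\min\{\pi_k(S_k\le u),\ \pi_k(S_k\ge u)\}.$$

**LEMMA 4.3.** *Given $\mathbf t$, the variable $\xi$ has a density that is at most $K$ everywhere and at least $c$ on $[-\sigma^2-2,\sigma^2+2]$. If $s_1,\dots,s_n$ are independent draws from $\rho_{\mathbf t}$ and $\hat\xi=\log(n^{-1}\sum_ie^{g(s_i)})$, then $E|\hat\xi-\xi|\le Kn^{-1/2}$.*

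*The technical proof.* Since $\sigma^2/2\le C\le\sigma^2$ on $B(0,2r)$,

$$k\sigma^2/2\le S_k-\log\nu(T_{t_1})\le k\sigma^2,\qquad S_{k+1}\le S_k+\sigma^2.\tag{10}$$

By (3) and the choice of $k^*$, we have $S_{k^*}>y$ everywhere. Let $j\le k^*$ be the first index with $\pi_j(S_j>y)\ge1/2$. We claim that $k=\max(1,j-1)$ satisfies

$$\pi_k(|S_k-y|\le\sigma^2+1)\ge N^{-K}.\tag{11}$$

If $j=1$, this follows from $S_1\le\sigma^2$ and $y\ge0$.

Suppose that $j=k+1$. By (10), $(k+1)\sigma^2>y-\log\sup_x\nu(T_x)$. Thus (9) allows us to apply Lemma 4.1. By (5), the law of $(t_1,\dots,t_k)$ under $\pi_{k+1}$ has density $e^{S_k}/E_ke^{S_k}$ with respect to $\pi_k$. The Cauchy–Schwarz inequality yields

$$\tfrac12\le\pi_{k+1}(S_k>y-\sigma^2)\le\big\{N^K\pi_k(S_k>y-\sigma^2)\big\}^{1/2}.$$

Let $u$ be the larger of $y-\sigma^2$ and the smallest median of $S_k$ under $\pi_k$. The minimality of $j$ gives $u\le y$. Both $\pi_k(S_k\le u)$ and $\pi_k(S_k\ge u)$ are at least $N^{-K}$, so Lemma 4.2 gives (11).

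On the event in (11), Lemma 4.3 shows that $Y\in(y,y+1/k]$ with conditional probability at least $c/k$. Hence $E^{Q_k}\chi(Y-y)\ge N^{-K}$, and (8) gives the first assertion. The second follows from $0\le L\le M_ke^{-ky}$. ■

We record a consequence. By (6), $v(y')=M_kE^{Q_k}[e^{-kY};Y>y']$ for every $y'$. The density of $Y$ is bounded, so under (9),

$$v(y-u)-v(y+u)\le N^Ku\,v(y),\qquad 0\le u\le1/k^*.\tag{12}$$

**PROOF OF THEOREM 2.2.** Regime (a) is immediate. In regime (b), condition (9) holds once $K_0\ge1$. In regime (c), the formula for the volume of a ball gives

$$\nu(B(x,u))\le(5u)^de^{-H},\tag{13}$$

so (9) holds for large $d$. The next lemma says that, apart from a diffuse part of known mass, $\mathcal I$ has at most one substantial cluster.

**LEMMA 4.4.** *There is $c>0$ such that the following holds if first $K_0$ and then $d_0$ are taken large enough. Put $\epsilon=e^{-cb}$ in regime (b) and $\epsilon=\exp(-d^c)$ in regime (c). There is an event $\mathcal L$ with $P(\mathcal L^c)\le e^{-c(b+H)^2}w(b)$ on which $\mathcal I$ is the sum of two measures $\mathcal I_0$ and $\mathcal I_1$ satisfying*

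$$|\mathcal I_0(T)-(e^b-e^y)|\le\epsilon e^y,\qquad \sup_x\mathcal I_0(B(x,2r))\le\epsilon e^y,$$

$$(\mathcal I_1\otimes\mathcal I_1)\{|s-t|>r/2\}\le\epsilon e^{2y}.$$

We may assume $\epsilon\le1/10$. Let $\mathcal E=\{\mathcal I(T)>e^b\}$. We claim that on $\mathcal L$,

$$\frac{X(y+4\epsilon)}{1+3\epsilon}\le1_{\mathcal E}\le\frac{X(y-4\epsilon)}{1-3\epsilon}.$$

Measure all masses in units of $e^y$, and put $J=\mathcal I_1(T)$. Then $\mathcal I(T_x)\le J+\epsilon$ for all $x$. Also, $J>1+\epsilon$ implies $\mathcal E$, and $\mathcal E$ implies $J>1-\epsilon$. If $J\le1/2$, both $X(y+4\epsilon)$ and $1_{\mathcal E}$ vanish and the claim holds.

If $J>1/2$, Fubini's theorem gives a ball $B_0=B(x_0,r/2)$ with $\mathcal I_1(T\setminus B_0)\le2\epsilon$. There are three kinds of points $x\in T$.

- If $x\in B_0$, then $\mathcal I(T_x)\ge\mathcal I(B_0)\ge J-2\epsilon$. These points contribute at most $1$ to (4).
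- If $|x-x_0|>3r/2$, then $\mathcal I(T_x)\le3\epsilon$.
- The remaining points have total $\mathcal I$-mass at most $3\epsilon$.

Therefore $X(y+4\epsilon)\le(1+3\epsilon)1\{J>1+\epsilon\}$. On $\mathcal E$ we have $J-2\epsilon>1-3\epsilon\ge e^{-4\epsilon}$, so

$$X(y-4\epsilon)\ge\frac{J-2\epsilon}{J+\epsilon}\ge1-3\epsilon.$$

This proves the claim. By monotonicity, $X(y)$ lies between the same two bounds.

To handle $\mathcal L^c$, partition $T$ into at most $(1+4R/r)^d\le e^{KH}$ sets of diameter at most $r$. Each contributes at most $1$ to (4), so $X(y)\le e^{KH}$.

In regime (b) we have $\log N\le K+H+\log b$. In regime (c) we have $N\le d^2$ for large $d$. Thus, by enlarging $K_0$ and then $d_0$, we can make $\sqrt\epsilon$ smaller than any prescribed negative power of $N$. Now (12) gives

$$E|X(y)-1_{\mathcal E}|\le N^K\epsilon\,v(y)+e^{KH}P(\mathcal L^c)\le\frac{\sqrt\epsilon}{20}\,(v(y)+w(b)).$$

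The left side is at least $|v(y)-w(b)|$, so $v(y)\le2w(b)$. It remains to choose $c_0$ so that $\sqrt\epsilon\le\Delta$. ■

**PROOF OF THEOREM 2.3.** The subroutines have the following guarantee.

**LEMMA 4.5.** *Let $k\le k^*$ and $0<\epsilon<1/2$. At cost $(N/\epsilon)^K$, one can sample $\pi_k$ within total variation distance $\epsilon$, and estimate $M_k$ with relative error $\epsilon$ and failure probability $\epsilon$. For every $\mathbf t\in\Omega_k$, the same holds for $\rho_{\mathbf t}$ and $e^{S_k}$.*

Take $\epsilon=\eta N^{-K'}$ with $K'$ large, and $n=\lceil\epsilon^{-4}\rceil$. Except with probability $k^*\epsilon$, all the $\hat M_k$ have relative error at most $\epsilon$. By Theorem 2.1 and (8), the selected $k$ then satisfies $E^{Q_k}\chi(Y-y)\ge N^{-K}$.

Run Step 1 with accuracy $\epsilon$, and sample each $s_i$ with accuracy $\epsilon/n$. By Lemma 4.3 and Markov's inequality, $\hat Y$ can be coupled with $Y$ so that $P(|\hat Y-Y|>3\epsilon)\le K\epsilon$. The function $\chi$ takes values in $[0,1]$ and is $k$-Lipschitz on each side of zero. Since $Y$ has a bounded density,

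$$E|\chi(\hat Y-y)-\chi(Y-y)|\le Kk\epsilon.$$

For large $K'$, the relative bias is therefore at most $\eta/10$. By Chebyshev's inequality, an average of $N^K\eta^{-2}$ replicates estimates $v(y)$ within relative error $\eta/2$ with probability at least $3/4$. Repeat the whole procedure $O(\log(2/\delta))$ times and take the median. Theorem 2.2 then gives (2).

For conditional sampling, also generate $g$ at $x_1,\dots,x_m$ in Step 2. Accept the replicate with probability $\chi(\hat Y-y)$, and return $g+h$ at these points. With $Y$ in place of $\hat Y$, identity (6) shows that the accepted field has law $X(y)\,dP/v(y)$. By Theorem 2.2, this law is within total variation distance $\Delta/4$ of the conditional law. The coupling above adds an error of at most $N^K\epsilon$. Stopping after $N^K/\eta$ trials adds at most $\eta/4$. ■

**PROOF OF THEOREM 2.4.** The following lemma, which is also used for Lemma 4.4, describes the diffuse part of $\mathcal I$ on the cube.

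**LEMMA 4.6.** *In regime (c), fix $\theta\in(0,1/2)$ and let $A=\{t\in T:f(t)>\lfloor(1-\theta)H\rfloor\}$. There is $c_\theta>0$ such that, for large $d$, with probability at least $1-e^{-d^3}$,*

$$\nu(A)\le e^{-(1-\theta)H},\qquad |\mathcal I(T\setminus A)-e^{\sigma^2/2}|\le\exp(-d^{c_\theta}).$$

Put $u=b+(1-3\theta/2)H$ and $\lambda=u/\sigma^2$. On the event of the lemma, $\mathcal I(T)>e^b$ forces $\mathcal I(A)\ge e^b/2$. Since $H/\lambda\le K$, Hölder's inequality then gives, for large $d$,

$$\Big(\int e^{\lambda f}d\nu\Big)^{1/\lambda}\ge\mathcal I(A)\,\nu(A)^{-1+1/\lambda}\ge e^u.$$

By Markov's inequality,

$$w(b)\le e^{-d^3}+e^{-u^2/2\sigma^2}\le2e^{-u^2/2\sigma^2}.$$

On the other hand, some weight is at least $1/M$, and $\log M\le(1-2\theta)H$. Let $\bar\Phi$ be the standard normal tail. Conditioning on the nodes and weights gives

$$P(\mathcal I_M>e^b)\ge\bar\Phi\big((u-\theta H/2)/\sigma\big).$$

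Comparing the two bounds proves the theorem. ■

## 5. PROOFS OF LEMMAS

We use the Prékopa–Leindler inequality and its consequence that marginals of log-concave functions are log-concave [Prékopa 1973]. We also quote three results. The first is from [Cordero-Erausquin et al. 2004]; see also [Cordero-Erausquin and Rotem 2023, Theorem 3].

**LEMMA 5.1.** *Suppose that an even probability measure has a log-concave density with respect to the standard Gaussian measure. Then $\operatorname{Var}\Theta\le\frac12E|\nabla\Theta|^2$ for every even, square integrable $C^1$ function $\Theta$.*

**LEMMA 5.2** ([Lovász and Simonovits 1993]). *Let $\pi$ have a log-concave density on a convex set of diameter $D$, partitioned into measurable sets $A_-,A_0,A_+$. Then*

$$\pi(A_0)\ge D^{-1}\operatorname{dist}(A_-,A_+)\min\{\pi(A_-),\pi(A_+)\}.$$

**LEMMA 5.3** ([Applegate and Kannan 1991; Lovász and Vempala 2006]). *Consider a convex body in $\mathbb R^m$ with a membership test, a known inner ball of radius $1/D$, and diameter at most $D$, where $D\ge2$. Let $\Theta$ be a concave $D$-Lipschitz function on it that can be evaluated. At cost polynomial in $m$, $D$, and $1/\epsilon$, one can sample the law proportional to $e^\Theta$ within total variation distance $\epsilon$, and estimate $\int e^\Theta$ with relative error $\epsilon$ and failure probability $\epsilon$.*

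On a cube, Lemma 5.3 tolerates noisy evaluations. There one may use the lattice Metropolis chain of Applegate and Kannan, and write the integral as a telescoping product of means of $e^{\Theta/J}$ under the laws proportional to $e^{j\Theta/J}$, with $0\le j<J$ and $J\ge\operatorname{osc}\Theta$. Suppose that each evaluation has error at most $\epsilon'$ with probability $1-\epsilon'$. Under the natural coupling, each Metropolis decision changes with probability $O(\epsilon')$. If no decision changes and no evaluation fails, the product changes by a factor of at most $e^{\epsilon'}$. An inverse polynomial $\epsilon'$ therefore suffices.

The next lemma is the computation behind the (B)-theorem, written for quadratic forms that need not commute.

**LEMMA 5.4.** *Let $q$ be even, log-concave, and compactly supported, and let $A_1,\dots,A_J$ be positive semidefinite matrices. Then the function*

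$$s\mapsto\int q(x)\exp\Big\{-\sum_je^{s_j}x^\top A_jx\Big\}dx$$

*is log-concave and nonincreasing in each coordinate.*

**PROOF.** Monotonicity is clear. Replace the matrix in the exponent by $A=\epsilon I+\sum_je^{s_j}A_j$; at the end we let $\epsilon\to0$. For a direction $u$, put $A'=\sum_ju_je^{s_j}A_j$ and $A''=\sum_ju_j^2e^{s_j}A_j$. The second derivative of the logarithm in this direction is

$$\operatorname{Var}(x^\top A'x)-E\,x^\top A''x,$$

computed under the law proportional to $q(x)e^{-x^\top Ax}$. After a linear change of variables, Lemma 5.1 bounds the variance by $E\,x^\top A'A^{-1}A'x$. The block matrix $\begin{pmatrix}A&A'\\A'&A''\end{pmatrix}$ is a sum of positive semidefinite matrices. Hence $A'A^{-1}A'\preceq A''$, and the second derivative is nonpositive. ■

From now on $k\le k^*$. Put

$$U(\mathbf t)=\sum_{i<j}\gamma(t_i-t_j),\qquad \mathcal Z(u)=\int_{\Omega_k}e^{-uU}d\nu^{\otimes k}.$$

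Then $\pi_k$ is proportional to $e^{-U}\nu^{\otimes k}$ on $\Omega_k$, and $M_k=e^{k^2\sigma^2/2}\mathcal Z(1)$. Under A3(i), $\gamma$ is convex and $K$-Lipschitz on $B(0,2r)$, so $\pi_k$ and $\rho_{\mathbf t}$ are log-concave. Under A3(ii) we need the following construction.

*A representation under A3(ii).* Since $\kappa$ is integrable, $\kappa(s)\asymp e^{-as}$ for large $s$. Since it is bounded, $\kappa(s)\le Ke^{-as}$ for all $s$. Fix a large $s_0$ and set

$$\kappa_0(s)=\kappa(s)-e^{-3s/4}\quad(s\ge s_0),\qquad \kappa_0(s)=\kappa_0(s_0)e^{-a(s-s_0)}\quad(s<s_0).$$

Then $\kappa_0$ is continuous, and $-\kappa_0'\asymp\kappa_0\asymp e^{-as}$ for all $s\ne s_0$. Define

$$\psi(u)=\int_{\mathbb R}\big(1-\exp(-e^su)\big)\kappa_0(s)\,ds,\qquad V(t)=\gamma(t)-\psi(|t|^2).\tag{14}$$

By scaling, $\psi\asymp u^a$, $\psi'\asymp u^{a-1}$, and $-\psi''\asymp u^{a-2}$ on $(0,\infty)$.

The function $\omega(s)=\kappa(s)-\kappa_0(s)-e^{-3s/4}$ vanishes for $s\ge s_0$ and satisfies $\int e^s|\omega(s)|ds<\infty$. The Hessian of $\exp(-e^s|t|^2)$ has norm at most $2e^s$. Hence $V$ is the sum of $c|t|^{3/2}$ and an even function whose Hessian is bounded uniformly in $d$. The Hessian of $|t|^{3/2}$ is at least $\frac34|t|^{-1/2}I$. Thus $V$ is convex and $K$-Lipschitz on a ball whose radius does not depend on $d$, as required in the definition of $r$.

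Let $\bar\kappa_0(s)=\int_s^\infty\kappa_0$, and let $\ell:(0,\infty)\to\mathbb R$ be its inverse. Both functions are convex and decreasing. Moreover, $e^{\ell(z)}\asymp z^{-1/a}$ and $|\ell'(z)|\asymp1/z$, and

$$\psi(u)=\int_0^\infty\big(1-\exp(-e^{\ell(z)}u)\big)dz.$$

For an integer $n$, let $z=(z_{ijl})_{i<j,\,l\le n}$ range over the cube whose sides are $[1/n,n+1/n]$. Put

$$q(\mathbf t,z)=1_{\Omega_k}(\mathbf t)\exp\Big\{\sum_j\mu(t_j)-\sum_{i<j}V(t_i-t_j)-\sum_{i<j}\sum_{l\le n}e^{\ell(z_{ijl})}|t_i-t_j|^2\Big\}$$

and $W(z)=\int q(\mathbf t,z)\,d\mathbf t$.

**LEMMA 5.5.** *Assume A3(ii) and $n\ge K$.*

1. *The average of $q(\mathbf t,z)$ over $z$ equals $1_{\Omega_k}e^{\sum_j\mu(t_j)-U}$ up to a factor between $e^{-Kk^2/n}$ and $e^{Kk^2/n}$.*
2. *The functions $q(\cdot,z)$ and $W$ are log-concave.*
3. *The functions $\log q$ and $\log W$ are $(nN)^K$-Lipschitz on their domains.*

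**PROOF.** Averaging the $n$ variables that belong to one pair gives $(1-\psi_n(u)/n)^n$, where $u=|t_i-t_j|^2\le4$ and

$$\psi_n(u)=\int_{1/n}^{n+1/n}\big(1-\exp(-e^{\ell(z)}u)\big)dz.$$

Since $a\le1/2$, we have $0\le\psi(u)-\psi_n(u)\le K/n$. This gives part 1.

The function $q(\cdot,z)$ is even and log-concave. By Lemma 5.4, $\log W$ is a concave, nonincreasing function of the variables $\ell(z_{ijl})$. Since $\ell$ is convex, part 2 follows. Part 3 follows from the bounds on $e^\ell$, $\ell'$, $V$, and $\mu$. ■

*Hilbert space notation.* Let $\phi(t)$ denote $f(t)$ as an element of $L^2(P)$, so that $\|\phi(s)-\phi(t)\|^2=2\gamma(s-t)$. This is at most $\sigma^2$ when $|s-t|\le2r$. Put $m_j=j^{-1}\sum_{i\le j}\phi(t_i)$ and

$$G_x(m)=\int_{T_x}\exp\Big\{-\frac k2\|\phi(t)-m\|^2\Big\}\nu(dt).$$

Expanding the squares gives

$$U=\frac k2\sum_{j=1}^k\|\phi(t_j)-m_k\|^2,\qquad S_k=k\sigma^2-\frac Uk+\log G_{t_1}(m_k).\tag{15}$$

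**LEMMA 5.6.** *If $\|m\|\le\sigma$ and $x,x'\in T$ satisfy $|x-x'|\le N^{-K}$, then $|\log G_x(m)-\log G_{x'}(m)|\le1/2$. If $\mathbf t,\mathbf t'\in\Omega_k$ satisfy $|\mathbf t-\mathbf t'|\le N^{-K}$, then $|S_k(\mathbf t)-S_k(\mathbf t')|\le1$.*

**PROOF.** Let $\mathcal S(x,m)=\log\int_{T_x}e^{k\langle\phi(t),m\rangle}\nu(dt)$. It differs from $\log G_x(m)$ by a term that does not depend on $x$.

Suppose that $|x-x'|\le\epsilon r$ with $\epsilon\le1/2$. The map $t\mapsto x+(1-\epsilon)(t-x)$ sends $T_x$ into $T_{x'}$ and moves each point by at most $\epsilon$. The same holds with $x$ and $x'$ interchanged. Hence

$$|\mathcal S(x,m)-\mathcal S(x',m)|\le(2d+R)\epsilon+Kk\epsilon^\beta,$$

which proves the first assertion. For the second, note that $S_k=\mathcal S(t_1,m_k)$, that $\mathcal S$ is $k\sigma$-Lipschitz in $m$, and that $\|m_k-m_k'\|\le K|\mathbf t-\mathbf t'|^\beta$. ■

**PROOF OF LEMMA 4.1.** If $k$ is bounded by a constant, then the hypothesis, (3), and (10) confine $S_k$ to an interval of bounded length. We may therefore assume that $k$ is large. We treat separately the two random terms in (15).

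*The energy term.* We claim that, for small $x>0$,

$$\mathcal Z(1+x)\,\mathcal Z(1-x)\le e^{Kx^2k^2}\mathcal Z(1)^2.\tag{16}$$

Under A3(i), $U^{1/p}$ is convex on $\Omega_k$, so $U(\mathbf t)z^{1-p}$ is jointly convex in $\mathbf t$ and $z>0$. By Prékopa's theorem, $z\mapsto\mathcal Z(z^{1-p})$ is log-concave. Comparing the points $z=(1\pm x)^{-1/(p-1)}$ with their midpoint bounds the left side of (16) by $\mathcal Z(1-Kx^2)^2$. Since $U\le Kk^2$, this proves (16).

Under A3(ii), put $\bar\kappa(s)=\int_s^\infty\kappa$. For real $s,s'$, write $\bar s=(s+s')/2$, $u=e^{-as/2}$, and $u'=e^{-as'/2}$. Since $\bar\kappa_0(s)-ce^{-as}$ is convex and $\kappa\le Ke^{-as}$,

$$\tfrac12\{\bar\kappa_0(s)+\bar\kappa_0(s')\}\ge\bar\kappa_0(\bar s)+c(u-u')^2,$$

$$|\bar\kappa(s)-\bar\kappa(s')|\le K|u^2-u'^2|\le K\big\{(u-u')^2+2|u-u'|\sqrt{uu'}\big\}.$$

Completing the square and using $uu'\asymp\bar\kappa_0(\bar s)$, we obtain for small $x$

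$$\tfrac12\{(\bar\kappa_0+x\bar\kappa)(s)+(\bar\kappa_0-x\bar\kappa)(s')\}\ge(1-Kx^2)\,\bar\kappa_0(\bar s).\tag{17}$$

Keeping $V$ fixed, define $\ell_\pm,W_\pm$ from $\kappa_0\pm x\kappa$, and define $\ell_*,W_*$ from $(1-Kx^2)\kappa_0$. Inequality (17) says that

$$\ell_*\big((z+z')/2\big)\le\big(\ell_+(z)+\ell_-(z')\big)/2.$$

By Lemma 5.4, $W_*((z+z')/2)^2\ge W_+(z)W_-(z')$. Apply the Prékopa–Leindler inequality on the cube and let $n\to\infty$. Part 1 of Lemma 5.5 applies to all three densities, since its proof uses only comparability with $e^{-as}$. The limiting pair potentials are $(1\pm x)\gamma$ and $\gamma-Kx^2\psi(|\cdot|^2)$. As $\psi$ is bounded on $[0,4]$, (16) follows.

Taking $x=2/k$ in (16) and using Jensen's inequality gives

$$E_ke^{-2U/k}\le K\big/E_ke^{2U/k}\le Ke^{-2E_kU/k}.\tag{18}$$

*The term $\log G$.* Let $G_x^*=\sup_mG_x(m)$ and $G^*=\sup_{x\in T}G_x^*$, and put

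$$D(m)=\log G^*-\log G_{t_1}(m)\ge0.$$

We show that $E_kD(m_k)\le K\log N$. The argument uses the regret bound for prediction by the running mean; compare [Cesa-Bianchi and Lugosi 2006, Chapter 3].

The updating formula for a sum of squares gives, on $\Omega_k$,

$$U=\frac k2\sum_{j=2}^k\frac{j-1}j\|\phi(t_j)-m_{j-1}\|^2\ge\frac k2\sum_{j=2}^k\|\phi(t_j)-m_{j-1}\|^2-\frac{k\sigma^2}2\log k.$$

As a function of $t_j$, the ratio $\exp\{-\frac k2\|\phi(t_j)-m_{j-1}\|^2\}/G_{t_1}(m_{j-1})$ is a probability density with respect to $\nu$ on $T_{t_1}$. Integrating over $t_k,\dots,t_1$ in turn yields

$$E_k\exp\Big\{\sum_{j<k}D(m_j)\Big\}\le k^{k\sigma^2/2}\,\frac{(G^*)^{k-1}}{\mathcal Z(1)}.\tag{19}$$

Next we bound $\mathcal Z(1)$ from below. Projecting $m$ onto the closed convex hull of $\phi(T_x)$ does not decrease $G_x(m)$. On this hull, $\|m\|\le\sigma$ and $\|\phi(x)-m\|\le\sigma$. Since $U\le\frac k2\sum_j\|\phi(t_j)-m\|^2$ for every $m$,

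$$\mathcal Z(1)\ge e^{-k\sigma^2/2}\int(G_x^*)^{k-1}\nu(dx)\ge N^{-Kk}(G^*)^{k-1}.$$

The last inequality is clear if $\operatorname{diam}T\le r$, because then $G_x^*=G^*$. Otherwise, Lemma 5.6 gives $G_x^*\ge G^*/4$ within distance $N^{-K}$ of some point of $T$. By (3) and $H\le4\sigma^2k$, this set has $\nu$-measure at least $N^{-Kk}$.

Jensen's inequality in (19) now gives $\sum_{j<k}E_kD(m_j)\le Kk\log N$. Hence $E_kD(m_j)\le K\log N$ for some $j\in[k/2,k)$.

The function $\log G_x(m)+\frac k2\|m\|^2$ is convex. Apply this at $m_k$ and $2m_j-m_k$, whose midpoint is $m_j$, and use $D\ge0$. We get

$$D(m_k)\le2D(m_j)+k\|m_k-m_j\|^2.$$

Write $m_k-m_j=\sum_ic_i\phi(t_i)$, where $\sum_ic_i=0$ and $|c_i|\le1/k$. The variables $t_2,\dots,t_k$ are exchangeable. With $\gamma_1=E_k\gamma(t_1-t_2)$ and $\gamma_2=E_k\gamma(t_2-t_3)$, it follows that

$$E_k\|m_k-m_j\|^2=\gamma_2\sum_ic_i^2+2(\gamma_1-\gamma_2)c_1^2\le K/k.$$

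Thus $E_kD(m_k)\le K\log N$.

*Conclusion.* Put $s^*=k\sigma^2+\log G^*-E_kU/k$. By (15) and (18), $E_ke^{2S_k}\le Ke^{2s^*}$. By Jensen's inequality,

$$E_ke^{S_k}\ge e^{s^*-E_kD(m_k)}\ge N^{-K}e^{s^*}.$$

These two bounds prove the lemma. ■

**PROOF OF LEMMA 4.2.** Let $A_\pm=\{\pm(S_k-u)>1\}$ and $A_0=\{|S_k-u|\le1\}$. It suffices to prove that $\pi_k(A_0)\ge N^{-K}\min_\pm\pi_k(A_\pm)$. By Lemma 5.6, $\operatorname{dist}(A_-,A_+)\ge N^{-K}$. Under A3(i), or if $k=1$, Lemma 5.2 finishes the proof.

Under A3(ii), take $n=\lceil Kk^2\rceil$ in Lemma 5.5. Let $\pi^z$ and $P_W$ be the laws proportional to $q(\cdot,z)$ and $W$. The mixture $\pi'=\int\pi^zP_W(dz)$ is within a constant factor of $\pi_k$, so we may work with $\pi'$.

Put $B_\pm=\{z:\pi^z(A_\pm)\ge2/3\}$, and let $B_0$ be the rest of the cube. The log-density of $\pi^z$ is $N^K$-Lipschitz in $z$, so $\operatorname{dist}(B_-,B_+)\ge N^{-K}$. Lemma 5.2 gives a number $\vartheta=N^{-K}$ such that

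$$\pi^z(A_0)\ge\vartheta\min_\pm\pi^z(A_\pm)\quad\text{for all }z,\qquad P_W(B_0)\ge\vartheta\min_\pm P_W(B_\pm).$$

If $z\notin B_+$, then $\pi^z(A_0)\ge1/6$ or $\pi^z(A_-)\ge1/6$. In either case $\pi^z(A_+)\le6\pi^z(A_0)/\vartheta$. The same holds with the signs reversed. In particular, $1\le13\pi^z(A_0)/\vartheta$ on $B_0$. Integrating over $z$ gives

$$\pi'(A_\pm)\le P_W(B_\pm)+6\pi'(A_0)/\vartheta,\qquad P_W(B_0)\le13\pi'(A_0)/\vartheta.$$

Therefore $\min_\pm\pi'(A_\pm)\le19\pi'(A_0)/\vartheta^2$. ■

**PROOF OF LEMMA 4.3.** Fix $\mathbf t$ and write $g(t)=\zeta C(t-t_1)/\sigma+\tilde g(t)$. Here $\zeta=g(t_1)/\sigma$ is standard normal and independent of $\tilde g$. Given $\tilde g$, we have $\xi=\varphi(\zeta)$ for a smooth function $\varphi$ with $\sigma/2\le\varphi'\le\sigma$. This gives the upper bound on the density.

By Jensen's inequality, $Ee^{\pm\varphi(0)}\le e^{\sigma^2/2}$. Hence $|\varphi(0)|\le K$ with probability at least $1/2$. On this event the conditional density is at least $c$ on the stated interval.

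Finally, $E(e^{\hat\xi}-e^\xi)^2\le e^{2\sigma^2}/n$, and Jensen's inequality bounds both $Ee^{-2\xi}$ and $Ee^{-2\hat\xi}$ by $e^{2\sigma^2}$. Apply the Cauchy–Schwarz inequality to

$$|\hat\xi-\xi|\le|e^{\hat\xi}-e^\xi|\,(e^{-\hat\xi}+e^{-\xi}).\qquad■$$

**PROOF OF LEMMA 4.5.** The set $\Omega_k$ contains the centered ball of radius $\min(1/R,r/2)$. Shrinking $B(0,1/R)$ toward $t_1$ by the factor $r/(2R)$ gives an inner ball of $T_{t_1}$. Under A3(i), all the assertions now follow from Lemma 5.3. Assume A3(ii).

*The cloud.* The case $k=1$ is covered by Lemma 5.3. For $k\ge2$, take $n=\lceil Kk^2/\epsilon\rceil$ in Lemma 5.5. For a given $z$, Lemma 5.3 estimates $W(z)$ to any inverse polynomial accuracy and samples the law proportional to $q(\cdot,z)$. Use these estimates in the noisy version of Lemma 5.3 to integrate $W$ and to sample $z$. Then sample $\mathbf t$ given $z$. By part 1 of Lemma 5.5, this approximates $M_k$ and $\pi_k$ as required.

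*The measure $\rho_{\mathbf t}$.* Its density on $T_{t_1}$ is

$$\exp\Big\{k\sigma^2-S_k+\mu(t)-\sum_jV(t-t_j)-\Psi(t)\Big\},\qquad \Psi(t)=\sum_{j=1}^k\psi(|t-t_j|^2).$$

This density is not even, so Lemma 5.4 does not apply. Instead we construct at most $N^K$ convex functions $\Psi_\iota$, each $N^K$-Lipschitz on a ball and equal to $+\infty$ outside it, such that

$$\Psi\le\min_\iota\Psi_\iota\le\Psi+1\quad\text{on }T_{t_1}.\tag{20}$$

Let $\epsilon_0=(Kk)^{-1/a}$. Choose an index $i\le k$ and a multiple $\tau\in(0,5]$ of $\epsilon_0$. Translate the coordinates so that $t_i=0$. On the ball $|t|^2\le\tau$, define

$$u_j(t)=|t-t_j|^2+\tau-|t|^2,\qquad \bar u_j=\tau+|t_j|^2.$$

Each $u_j$ is affine, and $|t-t_j|^2\le u_j(t)\le2\bar u_j$.

Let $\psi_j$ agree with $\psi$ on $[\bar u_j/5,\infty)$ and follow its tangent line to the left of this interval. Then $\psi_j\ge\psi$. For suitable constants $K_1$ and $c_1$,

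$$-\psi_j''\le K_1\bar u_j^{a-2},\qquad \psi'\ge c_1\bar u_j^{a-1}\ \text{ on }(0,2\bar u_j].$$

Put

$$\Lambda=c_1\sum_j\bar u_j^{a-1},\qquad \Sigma=2K_1\sum_j\bar u_j^{a-2}\,t_jt_j^\top.$$

Then $\operatorname{tr}\Sigma\le K_2\Lambda$ with $K_2=2K_1/c_1$. Let $\Pi$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalue greater than $\Lambda$. Its rank is at most $K_2$, regardless of $d$, and $\Sigma\preceq\Lambda I+K_2\Lambda\Pi$.

Choose a point $o$ from an $\epsilon_0$-net of the ball of radius $2$ in the range of $\Pi$. For the label $\iota=(i,\tau,o)$, define

$$\Psi_\iota(t)=\sum_j\psi_j(u_j(t))-\Lambda(\tau-|t|^2)+K_2\Lambda|\Pi t-o|^2,\qquad |t|^2\le\tau.$$

There are at most $N^K$ labels, and each $\Psi_\iota$ is $N^K$-Lipschitz. It is continuously differentiable, with Hessian at least $-2\Sigma+2\Lambda I+2K_2\Lambda\Pi\succeq0$ almost everywhere. Hence it is convex. Also,

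$$\psi_j(u_j(t))\ge\psi(|t-t_j|^2)+c_1\bar u_j^{a-1}(\tau-|t|^2).$$

Summing over $j$ gives $\Psi_\iota\ge\Psi$.

Now fix $t\in T_{t_1}$. Let $t_i$ be a point of the cloud nearest to $t$, again taken as the origin. Choose $\tau$ and $o$ with $0\le\tau-|t|^2\le\epsilon_0$ and $|\Pi t-o|\le\epsilon_0$. Since $|t-t_j|\ge\max(|t|,|t_j|/2)$, we have

$$u_j(t)\ge\max(\tau,|t_j|^2/4)\ge\bar u_j/5.$$

Thus $\psi_j(u_j(t))=\psi(u_j(t))$. By the subadditivity of $\psi$,

$$\Psi_\iota(t)\le\Psi(t)+k\psi(\epsilon_0)+K_2\Lambda\epsilon_0^2\le\Psi(t)+Kk\epsilon_0^a.$$

The choice of $\epsilon_0$ gives (20).

Each function $\exp\{\mu-\sum_jV(\cdot-t_j)-\Psi_\iota\}$ is log-concave on $T_{t_1}\cap B(t_i,\sqrt\tau)$. An inner ball of radius $N^{-K}$ is obtained by shrinking the inner ball of $T_{t_1}$ toward $t_i$. By Lemma 5.3 we can integrate and sample each of these functions, and therefore their sum.

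Accept a sample $t$ from the sum with probability $e^{-\Psi(t)-1}/\sum_\iota e^{-\Psi_\iota(t)}$. By (20), this probability lies in $[N^{-K},1]$. With exact subroutines, accepted samples have law $\rho_{\mathbf t}$, and $e^{S_k}$ equals $e^{k\sigma^2+1}$ times the total mass of the sum times the acceptance rate. Subroutine accuracy $(\epsilon/N)^K$ and polynomially many trials therefore suffice. ■

**PROOF OF LEMMA 4.6.** Put $r_d=d^{\theta/4}$, $c_\theta=\theta\min(\varsigma,1)/8$, $\epsilon=\exp(-d^{c_\theta})$, and $n=d^4$. For large $d$, (13) and the decay of $C$ give

$$\nu(B(x,r_d))\le5^de^{-(1-\theta/2)H},\qquad C(t)\le\exp(-d^{2c_\theta})\ \text{ for }|t|\ge r_d.\tag{21}$$

Let $l_0=\lceil d^{c_\theta}\rceil$ and $l_1=\lfloor(1-\theta)H\rfloor$. For an integer $l\in[l_0,l_1]$, put $A_l=\{t\in T:f(t)>l\}$ and $p_l=\epsilon^2e^{-l}$.

By (21), $n\,\nu(B(x,r_d))\le p_l/2$. So if $\nu(A_l)>p_l$, the $n$-tuples in $A_l$ whose mutual distances exceed $r_d$ have measure at least $(p_l/2)^n$. For a fixed tuple with such distances, $\operatorname{Var}\sum_if(t_i)\le2n\sigma^2$. Fubini's theorem and Markov's inequality give

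$$P(\nu(A_l)>p_l)\le\big(2p_l^{-1}e^{-l^2/4\sigma^2}\big)^n\le\big(2e^{3l-l^2/4\sigma^2}\big)^n\le e^{-n}.$$

Next let $\Xi=\int e^{\min(f,l_0)}d\nu$. By (21), the covariance operator on $L^2(\nu)$ has norm at most

$$\sup_s\int C(s-t)\,\nu(dt)\le2\exp(-d^{2c_\theta}).$$

Hence $\Xi$ is Lipschitz in the Cameron–Martin norm, with squared constant at most $2\exp(2l_0-d^{2c_\theta})$. Gaussian concentration [Bogachev 1998, Section 4.5] gives $P(|\Xi-E\Xi|>\epsilon/2)\le e^{-n}$. Moreover,

$$0\le e^{\sigma^2/2}-E\Xi\le e^{-2l_0}Ee^{3f(0)}\le K\epsilon^2.$$

The exceptional events above have total probability at most $e^{-d^3}$. Outside them, $\nu(A)\le p_{l_1}\le e^{-(1-\theta)H}$. Summing over the levels also gives $|\mathcal I(T\setminus A)-\Xi|\le Kl_1\epsilon^2$. Together these bounds prove the lemma. ■

**PROOF OF LEMMA 4.4.** Write $C(u)$ for the value of $C$ at distance $u$. By A1 it is strictly decreasing. Put $\sigma_2^2=(\sigma^2+C(r/2))/2$. Choose $r_1\le1$ so that $\sigma_1^2:=C(2r_1)>\sigma_2^2$. Then choose $\theta\in(0,1/10)$ with

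$$(1-3\theta)/\sigma_2>(1+\theta)/\sigma_1.$$

Let $b'=b$ in regime (b) and $b'=b+H$ in regime (c).

By Jensen's inequality, $\log\mathcal I(T)$ is at least $\log\nu(B(0,r_1))$ plus the $\nu$-average of $f$ over that ball. This average is Gaussian with variance at least $\sigma_1^2$. For large $K_0$ and $d_0$, (3) gives $b-\log\nu(B(0,r_1))\le(1+\theta)b'$. Thus

$$w(b)\ge\bar\Phi\big((1+\theta)b'/\sigma_1\big).\tag{22}$$

Put $u=(1-3\theta)b'$ and $\lambda=u/\sigma_2^2$; we may assume $\lambda>2$. Let $\mathcal L_1$ be the event

$$\iint_{|s-t|>r/2}e^{\lambda(f(s)+f(t))/2}\,\nu(ds)\nu(dt)\le e^{\lambda u}.$$

On the domain of integration, $(f(s)+f(t))/2$ has variance at most $\sigma_2^2$. Markov's inequality and (22) give

$$P(\mathcal L_1^c)\le e^{-u^2/2\sigma_2^2}\le e^{-cb'^2}w(b).$$

On $\mathcal L_1$, Hölder's inequality shows that every Borel set $A\subset T$ satisfies

$$(\mathcal I\otimes\mathcal I)\{(s,t)\in A^2:|s-t|>r/2\}\le e^{2u}\nu(A)^{2-4/\lambda}.\tag{23}$$

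In regime (b), take $\mathcal L=\mathcal L_1$, $\mathcal I_0=0$, and $A=T$. The right side of (23) is then $e^{-6\theta b}e^{2y}$, as required.

In regime (c), let $A$ be the set in Lemma 4.6, and let $\mathcal L$ be the intersection of $\mathcal L_1$ with the event of that lemma. Since $b'\le(K_0+1)H=o(d^{3/2})$, inequality (22) gives the required bound on $P(\mathcal L^c)$.

Let $\mathcal I_1$ and $\mathcal I_0$ be the restrictions of $\mathcal I$ to $A$ and $T\setminus A$. The bound on $\mathcal I_0(T)$ follows from Lemma 4.6, because $e^b-e^y=e^{\sigma^2/2}$ and $y\ge0$. By (13),

$$\mathcal I_0(B(x,2r))\le10^de^{-\theta H}\le\epsilon.$$

Finally, $H/\lambda\le K$ and $y\ge b-1$. The right side of (23) is therefore at most $Ke^{2b-4\theta H}\le\epsilon e^{2y}$. ■
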